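# Optimal Moment Conditions for Structured Lipschitz Bandits with Heavy-tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose expected reward belongs to a known but otherwise arbitrary class of Lipschitz functions on a $d$-dimensional arm set. For the class of all Lipschitz functions, finite variance gives the same regret as Gaussian noise. We show that this fails once the learner knows more. The number of moments needed to preserve the Gaussian simple regret of every class is exactly $2+d/2$. More generally, for every moment order and every Gaussian rate $T^{-\alpha}$ with $\alpha\le1/2$, we determine the worst exponent to which heavy tails can degrade that rate. For cumulative regret, we find the threshold at which structure can become useless. With finite variance, a class that behaves as $2d/3$-dimensional under Gaussian noise can be as hard as the full Lipschitz class, and no easier class can. The main ingredient is a data structure of nearly minimal size that opens to many weak guesses but resists exact reads.

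## 1. Introduction

In Lipschitz bandits, a learner repeatedly plays arms from a metric space $\mathcal X$ and observes rewards whose mean $\mu$ is a Lipschitz function. Lu et al. (2019) extended this model to heavy-tailed rewards satisfying

$$\mathbb E\big[|y-\mu(x)|^{1+\epsilon}\mid x\big]\le1. \tag{1}$$

For $\epsilon\in(0,1]$ and dimension $d$, they obtained the optimal regret $\widetilde O(T^{(d\epsilon+1)/(d\epsilon+\epsilon+1)})$. At $\epsilon=1$ this is the Gaussian rate. The same happens for finitely many arms (Bubeck et al., 2013) and for linear rewards (Shao et al., 2018), which suggests that two moments always suffice.

However, Lipschitz continuity is seldom all that the learner knows. The function $\mu$ may also be smooth, concave or parametric, and the value of such knowledge is usually established under Gaussian noise. This raises a natural question: how much of that value survives heavy tails?

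We answer this question for all classes of Lipschitz functions at once. For any $\epsilon>0$, let

$$q=1+\frac1\epsilon,\qquad D=d+\max\{q,2\},\qquad \alpha_*=\frac{q+1}{2(D+1)},\qquad \rho=\max\{1,\alpha_*D\}. \tag{2}$$

- A Gaussian simple regret of $T^{-\alpha}$ with $\alpha\le1/2$ becomes at worst $T^{-\max\{\alpha/\rho,\,1/D\}}$ under (1), and this exponent is optimal.
- Consequently, every such rate is preserved if and only if $1+\epsilon\ge2+d/2$. Finite variance is insufficient even on $[0,1]$, where $T^{-1/2}$ can become $T^{-4/9}$.
- For cumulative regret and $\epsilon\le1$, the rate of Lu et al. can be beaten on every class with Gaussian regret polynomially below $T^{1-\alpha_*}$, and this threshold is sharp.

## 2. Related Work

### 2.1. Lipschitz and Structured Bandits

Optimal rates under light tails are due to Kleinberg et al. (2008) and Bubeck et al. (2011), with recent instance-dependent refinements by Potfer & Perchet (2026). General reward classes were studied by Foster et al. (2021), Hanneke & Wang (2024) and Brukhim et al. (2025). Hanneke & Wang characterize which classes are learnable, including under finite variance, but with an exponential gap between their sample bounds.

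### 2.2. Learning with Heavy-tailed Distributions

Work on heavy-tailed bandits has mostly treated one class at a time: finite (Bubeck et al., 2013; Genalti & Metelli, 2026), linear and kernelized (Shao et al., 2018; Tajdini et al., 2025), or Lipschitz (Lu et al., 2019). We use the median of means estimator and the rare-spike distributions from this literature.

### 2.3. Noisy Queries and Hidden Computation

Gavinsky et al. (2019) and Ben-David & Blais (2020) observed that $k$ guesses of bias $k^{-1/2}$ can do the work of $\sqrt k$ exact queries. Our lower bound starts from this observation. Ben-David & Blais check the guesses in a table of size $2^k$. In a Lipschitz function such a table needs exponentially small heights, so it does not separate polynomial rates. Our Lemma 2 replaces it with a table of nearly minimal size.

The construction borrows several devices:

- wire passwords (Yao, 1986) and locks (Kilian et al., 1997);
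- telescoping masks (Kilian, 1988) and share refreshing (Ishai et al., 2003);
- garbled Bloom filters (Dong et al., 2013) and expander closures (Alekhnovich et al., 2005).

Maurer & Tessaro (2007) addressed a related problem of security beyond the birthday bound.

Ben-David & Blais also conjectured that weak queries save at most a logarithmic factor for Boolean functions, and Pednekar & Podder (2026) proved this. Our Lemma 1 is a real-valued form of that statement, and we claim no novelty for the phenomenon. We prove the form we need using entropy-regularized control (Ziebart, 2010) and an argument of John–Nirenberg type.

## 3. Structured Lipschitz Bandits with Heavy-tailed Rewards

We first fix notation, then give our algorithm and a matching lower bound, and finally turn to cumulative regret.

### 3.1. Preliminaries

The arm set $\mathcal X$ is compact, has diameter at most 1, and is covered by $O(r^{-d})$ balls of radius $r$, where $d>0$. The learner knows $\epsilon$, the horizon $T$, and a class $\mathcal F$ of 1-Lipschitz functions containing $\mu$. Each arm has a fixed reward distribution, sampled independently.

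Let $\Delta(x)=\max\mu-\mu(x)$ be the gap of $x$. The cumulative regret is the sum of the gaps of the $T$ arms played. The simple regret is the gap of an arm recommended afterwards. Their minimax expectations over $\mathcal F$ are written $R_G(T)$ and $S_G(T)$ under standard Gaussian noise. They are written $R_\epsilon(T)$ and $S_\epsilon(T)$ when the worst case also ranges over all distributions satisfying (1).

Recommending a random played arm shows $TS(T)\le R(T)$ in both models. The notation $\widetilde O$ hides logarithmic factors, and $[n]=\{1,\dots,n\}$.

We use two known consequences of (1). First, for $h\le1$, the median of means estimates $\mu(x)$ within $h$ with probability $1-\zeta$ from $O(h^{-\max\{q,2\}}\log(2/\zeta))$ rewards (Bubeck et al., 2013). Second, the average $\bar y$ of $m$ rewards satisfies

$$\Pr(|\bar y-\mu(x)|>u)\le C_\epsilon m^{-\epsilon}u^{-1-\epsilon}+2e^{-c_\epsilon mu^2},\qquad u>0. \tag{3}$$

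This follows from von Bahr & Esseen (1965) for $\epsilon\le1$ and from Nagaev (1979) for $\epsilon>1$.

### 3.2. Warm-up: Ignoring the Structure

Apply the median of means with accuracy $a/2$ on an $(a/2)$-net. After $\widetilde O(a^{-D})$ plays we have, with high probability, an estimate $\widehat\mu$ within $a$ of $\mu$ everywhere. Hence $S_\epsilon(T)=\widetilde O(T^{-1/D})$ for every class. Structure can therefore matter only below the resolution $T^{-1/D}$.

### 3.3. Improved Method: Localized Coin Simulation

After the warm-up, the residual $\mu-\widehat\mu$ is small, so each Gaussian reward says little about it. Many such weak observations can be replaced by a few strong ones. A *coin of mean $s$* is a $\pm1$ variable with expectation $s$.

**Lemma 1** *Let $\mathcal X_0$ have $K$ arms, let $h:\mathcal X_0\to(0,1]$ and $b\ge1$, and let $\Theta$ be a family of pairs $(s,G)$ with $s:\mathcal X_0\to[-\frac12,\frac12]$ and $G\subseteq\mathcal X_0$. Suppose a learner observes $2h(x)s(x)+\mathcal N(0,1)$ when it plays $x$, always keeps $\sum_ih(x_i)^2\le b$, and outputs an arm of $G$ with probability at least $0.8$ for every pair.*

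*Then some randomized learner does so with probability at least $0.7$ by flipping at most $B=O(b\log(2K))$ coins of means $s(x)$, at adaptively chosen arms $x$.*

Heavy-tailed rewards can imitate these coins up to a small bias. This gives Algorithm 1.

---

**Algorithm 1** Localized Coin Simulation (LCS)

**Require:** Gaussian budget $N$, accuracy $\delta\ge N^{-1/2}$

1. Let $a$ be the largest power of two not exceeding $N^{-\alpha_*}$. Let $b=22Na^2$, and let $\mathcal X_0$ be a smallest $(0.1/\sqrt N)$-net.
2. Compute $\widehat\mu$ as in Section 3.2 and set $h\equiv a$.
3. Let $\Theta$ contain, for each $\mu\in\mathcal F$ with $|\mu-\widehat\mu|\le h$ on $\mathcal X_0$, the pair $s=(\mu-\widehat\mu)/(2h)$, $G=\{x\in\mathcal X_0:\Delta(x)\le21\delta\}$.
4. Run the coin learner of Lemma 1 $\lceil2\log N\rceil$ times. When it requests a coin at $x$, average
$$m(x)=\big\lceil C\big(h(x)^{-q}B^{1/(2\epsilon)}+h(x)^{-2}\log(2B)\big)\big\rceil$$
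fresh rewards into $\bar y$, where $C$ is a large constant. Give it a coin whose mean is $(\bar y-\widehat\mu(x))/(2h(x))$, clipped to $[-1,1]$.
5. Estimate the means of the resulting arms within $\delta$ and recommend the best.

---

**Theorem 1** *For every class $\mathcal F$ and every $\epsilon>0$, LCS with $\delta=\max\{S_G(N),N^{-1/2}\}$ makes $\widetilde O(N^\rho)$ plays and has expected simple regret $O(\delta)$ under (1). In particular, if $S_G(T)=O(T^{-\alpha})$ with $0<\alpha\le1/2$, then*

$$S_\epsilon(T)=\widetilde O(T^{-\beta}),\qquad \beta=\max\{\alpha/\rho,\ 1/D\}.$$

### 3.4. Lower Bound

In the lower bounds, $d$ is a positive integer and $\mathcal X=[0,1]^d$ carries the maximum norm.

**Theorem 2** *Suppose $1+\epsilon<2+d/2$. For every $\alpha\in(0,1/2]$ and $\eta>0$, there is a uniformly bounded class $\mathcal F$ with*

$$S_G(T)=O(T^{-\alpha})\qquad\text{and}\qquad S_\epsilon(T)=\Omega(T^{-\beta-\eta}).$$

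By (2), $\rho=1$ exactly when $\epsilon\ge1+d/2$. We obtain the following characterization.

**Corollary 1** *On $[0,1]^d$, the implication $S_G(T)=O(T^{-\alpha})\Rightarrow S_\epsilon(T)=\widetilde O(T^{-\alpha})$ holds for all classes and all $\alpha\in(0,1/2]$ if and only if*

$$1+\epsilon\ge2+d/2.$$

**Remark.** With finite variance, $N$ Gaussian plays can turn into $N^\rho$ plays, where $\rho=\frac{3(d+2)}{2(d+3)}$. This equals $9/8$ on the interval and $6/5$ on the square.

### 3.5. Cumulative Regret

For $\epsilon\le1$, the regret of Lu et al. (2019) on the full Lipschitz class is $\widetilde O(T^{1-1/D})$.

**Theorem 3** *Let $\epsilon\in(0,1]$.*

(i) *If $R_G(T)=O(T^{1-\alpha})$ with $\alpha>\alpha_*$, then $R_\epsilon(T)=O(T^{1-1/D-c})$ for some $c>0$.*

(ii) *On $[0,1]^d$, for every $\eta>0$ there is a class with $R_G(T)=O(T^{1-\alpha_*+\eta})$ and $R_\epsilon(T)=\Omega(T^{1-1/D-\eta})$.*

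**Remark.** Here $T^{1-\alpha_*}$ is the Gaussian Lipschitz rate in dimension $2\epsilon d/(2\epsilon+1)$. On $[0,1]$, finite variance can raise the regret exponent from $5/8$ to $2/3$, up to $\eta$.

## 4. Analysis

### 4.1. Proof of Lemma 1

We may assume that $\Theta$ is finite. Indeed, $B$ will not depend on $\Theta$, so we can pass to a fine net of the functions $s$ for each $G$ and lose an arbitrarily small probability. By the minimax theorem and continuity, it then suffices to succeed with probability $0.77$ under every prior of full support.

**A regularized value function.** There are $2K$ actions $j$: flip the coin at $x$, or stop and output $x$. Set $g=2\log(2K)$ and $U=100(g+256g^2b)$. For a posterior $\nu$, consider the equation

$$V(\nu)=\log\sum_je^{W_j(\nu)-g}. \tag{4}$$

Here $W_j(\nu)=U\nu(x\in G)$ for a stop, and $W_j(\nu)=\mathbb EV(\nu')$ for a flip, where $\nu'$ is the updated posterior. Iterating (4) from the constant $-g$ gives an increasing sequence bounded by $U$. Its limit is a solution with values in $[-g,U]$.

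Let $\pi_j=e^{W_j-g-V}$. This policy has entropy at most $g/2$, so $\sum_j\pi_jW_j\ge V+g/2$. Its expected number of steps is therefore at most $2(U+g)/g$.

Define the payoff of a policy $\pi'$ as $U\mathbb 1\{\text{output}\in G\}$ minus the sum of $g+\log\pi'_j$ over the actions taken. We have $\sum_j\pi'_j(W_j-g-\log\pi'_j)\le V$, with equality at $\pi$. By telescoping, $V$ is the largest expected payoff among policies of finite expected length, and $\pi$ attains it.

Extend $V$ and $W_j$ homogeneously to positive measures. Fix an arm $x_0$, and view $f=s(x_0)$ as a function on $\Theta$. We claim that

$$\tfrac12\big[V((1+\tau f)\nu)+V((1-\tau f)\nu)\big]\le V(\nu)+64g^2\tau^2,\qquad|\tau|\le\tfrac1{32g}. \tag{5}$$

The left side is the expectation of $V$ after observing a coin of mean $\tau f$.

**Proof of (5).** Let $\Psi(\nu)=\mathbb E_\nu[f\cdot\text{payoff of }\pi]$, which is bounded. For $|\tau|\le1$, define

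$$\Gamma_\tau(\nu)=V((1+\tau f)\nu)-V(\nu)-\tau\Psi(\nu).$$

This is nonnegative, since the policy designed for $\nu$ can also be run under the tilted prior. Moreover, $\Gamma_1+\Gamma_{-1}=2(W_{\text{flip }x_0}-V)\le2g$.

For a flip, put $\Psi_j=\mathbb E\Psi(\nu')$ and $\Gamma_{\tau,j}=\mathbb E\Gamma_\tau(\nu')$. For a stop, put $\Psi_j=U\,\mathbb E_\nu[f\mathbb 1\{x\in G\}]$ and $\Gamma_{\tau,j}=0$. With $\bar f=\mathbb E_\nu f$, let

$$X_j=\Psi_j-\Psi-\bar f\,(g+\log\pi_j),\qquad Y_{\tau,j}=\tau X_j+\Gamma_{\tau,j}-\Gamma_\tau.$$

Conditioning on the first action gives $\sum_j\pi_jX_j=0$. The measure $(1+\tau f)\nu$ has mass $\omega=1+\tau\bar f\in[\frac12,\frac32]$, and at this measure $W_j-V=\omega(g+\log\pi_j)+Y_{\tau,j}$. Thus (4) becomes

$$\sum_j\pi_je^{Y_{\tau,j}/\omega}=1. \tag{6}$$

Run $\pi$ from $\nu$. Let $\nu_n$ be the posterior after $n$ steps and $Z_n$ the sum of the $X_j$ so far. After the policy stops, freeze all sums and set $\Gamma_\tau=0$.

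First take $\tau=\pm1$ and $\lambda=1/(4g)$. By (6) and Jensen's inequality,

$$\sum_j\pi_je^{\lambda Y_{\tau,j}}\le1,\qquad \sum_j\pi_j\Gamma_{\tau,j}\le\Gamma_\tau.$$

Write $\tau Z_n=A_n+A_n'$, where $A_n$ sums the $Y_{\tau,j}$ and $A_n'$ sums the $\Gamma_\tau-\Gamma_{\tau,j}$. The first inequality gives $\mathbb Ee^{\lambda A_n}\le1$.

The function $(1+2\lambda y)e^{-\lambda y}$ is increasing and concave on $[0,2g]$. The second inequality therefore makes $e^{\lambda A_n'}(1+2\lambda\Gamma_\tau(\nu_n))$ a supermartingale, so $\mathbb Ee^{\lambda A_n'}\le2$. By Cauchy–Schwarz,

$$\mathbb Ee^{\pm Z_n/(8g)}\le\sqrt2. \tag{7}$$

Now take $|\tau|\le1/(32g)$. Equation (6) gives $\sum_j\pi_je^{2Y_{\tau,j}}\ge1$. Hence $e^{2\tau Z_n+2\Gamma_\tau(\nu_n)}$ is a submartingale, and it is bounded in $L^2$ by (7). It follows that $e^{2\Gamma_\tau(\nu)}\le\mathbb Ee^{2\tau Z_\infty}$. Using $\cosh(cy)-1\le c^2(\cosh y-1)$ for $|c|\le1$, we get

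$$e^{\Gamma_\tau+\Gamma_{-\tau}}\le\mathbb E\cosh(2\tau Z_\infty)\le1+(16g\tau)^2(\sqrt2-1).$$

This proves (5).

**Comparison with the Gaussian learner.** Sum $n$ coins of mean $2h(x)s(x)/\sqrt n$, add a uniform variable on $[-1,1]$, and divide by $\sqrt n$. By the local limit theorem, the result converges in total variation to the Gaussian observation. For large $n$, the given learner thus succeeds with probability $0.79$ using coins covered by (5), with $\sum\tau^2\le4b$.

Apply (5) along its posteriors, and use $V\ge W_j-g$ at its output. At the prior this gives

$$V\ge0.79U-g-256g^2b=0.78U.$$

The expected payoff of $\pi$ is at most $U$ times its success probability, so that probability is at least $0.78$. Truncating $\pi$ after $B=\lceil200(U+g)/g\rceil$ steps loses at most $0.01$. □

### 4.2. Proof of Theorem 1

All median of means estimates can be made accurate simultaneously with probability $1-O(1/N)$. Take a Gaussian learner whose expected simple regret after $N$ plays is at most $2\delta$, and round its arms to $\mathcal X_0$.

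By Pinsker's inequality, rounding changes the law of its history by at most $0.05$ in total variation. By Markov's inequality, it then outputs an arm of $G$ with probability at least $0.8$. Since $Na^2\le b$, Lemma 1 applies with $B=\widetilde O(Na^2)$.

Clipping changes the mean of a coin by at most $\frac12\mathbb E(|\bar y-\mu(x)|/h-1)_+$. Integrating (3) bounds this by

$$O\big(m^{-\epsilon}h^{-1-\epsilon}+e^{-c_\epsilon mh^2}\big)\le0.1/\sqrt B.$$

For $|s|\le1/2$, a coin of mean $s'$ has KL divergence at most $\frac43(s'-s)^2$ from one of mean $s$. By the chain rule and Pinsker's inequality, each run succeeds with probability at least $0.6$. The recommended arm therefore has gap at most $23\delta$ with probability $1-O(1/N)$.

Steps 2, 4 and 5 together use

$$\widetilde O\big(a^{-D}+aN^{(q+1)/2}+N+N^{\max\{q,2\}/2}\big)=\widetilde O(N^\rho)$$

plays, since $(q+1)/2-\alpha_*=\alpha_*D\ge q/2$. Choose $N$ within a polylogarithmic factor of $T^{1/\rho}$, and take the better of LCS and Section 3.2. □

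### 4.3. Proof of Theorem 2

The following lemma is the core of the lower bound. We prove it in Section 4.4.

**Lemma 2** *Fix an integer $t\ge3$. For all large integers $Q$ and $Q\le k\le Q^{t-1}$, there is a joint distribution of a cheap table of at most $Q^{t+4}$ bits, a costly table of at most $Q^{t+4}\sqrt k$ bits, and a prize $z_*\in[Q^{t+4}]$, with two properties.*

(a) *One procedure finds $z_*$ with probability at least $0.9$, for every realization, using $kQ$ cheap reads, $Q$ costly reads and $k$ guesses. A guess reports a chosen costly bit correctly with probability $\frac12+\frac{\log Q}{\sqrt k}$, independently of the past.*

(b) *Any algorithm that makes at most $Q^{t-2}$ cheap reads and $\sqrt k$ costly reads, and then lists $Q^t$ candidates, includes $z_*$ with probability $o(1)$.*

It suffices to treat $\alpha\ge\alpha_*$, because the class for $\alpha_*$ serves all smaller $\alpha$. Fix a large $t$. For $Q=2^j$, set

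$$a=Q^{-(t+5)/d},\quad \gamma=a^{\frac{D+1}{q+1}},\quad k=\lfloor(a/\gamma)^2\rfloor,\quad N=Q^2\gamma^{-2},\quad\delta=N^{-\alpha}/Q.$$

Then $\delta\le a$. Since $\rho>1$, we have $0<2(D-q)/(q+1)<d$. Hence $Q\le k\le Q^{t-1}$ when $t$ is large.

**The class.** Place disjoint balls in the cube, avoiding the origin:

- one of radius $a$ for each cheap bit;
- one of radius $\gamma$ for each costly bit;
- one of radius $\delta$ for each possible prize.

They fit because $a^{-d}=Q^{t+5}$ and $\gamma^{-d}\ge Q^{t+5}\sqrt k$. Start from the constant function $1/j$. Subtract the tent of slope one supported on each ball whose bit is 1, and add the tent on the ball of $z_*$. Let $\mathcal F$ contain these functions for all realizations and all large $j$. Every gap is at most $2a$, and every arm outside the prize ball has gap at least $\delta$.

**Gaussian rewards.** A reliable cheap read takes $O(a^{-2}\log Q)$ plays, and a reliable costly read takes $O(\gamma^{-2}\log Q)$. Thresholding the average of $O(a^{-2}\log^2Q)$ plays gives a guess, after a random flip that makes its bias exact. Procedure (a) therefore succeeds with probability $0.8$ within $N$ plays.

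If $Q>T$, all gaps are at most $2/T$. Otherwise, $\lceil\log^6T\rceil$ plays of the origin identify $j$ with probability $1-O(1/T)$. If $N\log^2T\le T/2$, repeat (a) $\lfloor\log^2T\rfloor$ times and take a plurality vote. If not, stay at the origin, whose gap is $\delta=O(T^{-\alpha})$. Hence $S_G(T)=O(T^{-\alpha})$.

**Heavy-tailed rewards.** Measure rewards from the baseline $1/j$, and treat the prize indicators as additional cheap bits. The center of a ball with signed height $h$ gets the following *spike law*: it pays $\text{bit}\cdot h/w$ with probability $w=(2|h|)^q$, and zero otherwise. There is one exception. If $q<2$, the centers of cheap bits get Gaussian noise of small constant variance.

In both cases the raw $(1+\epsilon)$-th moment is at most $2^{-1-\epsilon}$. Other arms in a ball mix the center's law with zero, in the proportion that gives the correct mean. Arms outside the balls pay zero. Thus (1) holds.

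Let $T_j=\lfloor a^{-D}Q^{-22}\rfloor$. A spike reward can be simulated by reading its bit only with probability $w$. So $T_j$ plays need

$$T_j(2\gamma)^q=O(Q^{-22}\sqrt k)$$

costly reads in expectation. If $q\ge2$, they need $O(Q^{t-17})$ cheap reads in expectation.

If $q<2$, let $n_0=\lceil a^{-2}Q^{-14}\rceil$. The two possible laws of the first $n_0$ rewards of a cheap center are $O(Q^{-7})$ apart in total variation. By maximal coupling, these rewards can be generated while reading the bit with probability $O(Q^{-7})$. We also read the bit if more than $n_0$ rewards are requested. The expected number of cheap reads is then $O(Q^{t-3})+T_j/n_0=O(Q^{t-3})$.

By Markov's inequality, the budgets in (b) hold with probability $1-o(1)$. Answer all reads of prize indicators by zero. List those locations, together with the prize location of the recommendation, if any. This simulation is faithful until it hits $z_*$, so (b) gives $S_\epsilon(T_j)\ge\delta/2$.

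Finally, $\delta\ge T_j^{-\alpha/\rho}Q^{-C}$ with $C$ independent of $t$, while $Q=T_j^{O(1/t)}$. Since $T_{j+1}=O(T_j)$ and $S_\epsilon$ is nonincreasing, taking $t$ large proves the theorem. □

### 4.4. Proof of Lemma 2

The tables will describe a walk that bets on one secret sign at each step. Its score is hidden, and a lock releases the prize if the score is high. Guesses earn about $2\sqrt k\log Q$, whereas $\sqrt k$ exact reads contribute only $O(\sqrt k)$.

Two walks that meet could reveal the difference of their scores. In a graph of $Q^t$ states, this happens after about $Q^{t/2}$ reads. We therefore use long states, of which each table entry sees only a short window. We begin with a way of storing entries.

**Lemma 3** *A dictionary with at most $M$ keys, whose keys and values have $\ell$ bits, has a randomized encoding of $O(M\ell^2)$ bits. The value of a stored key can be recovered from $O(\ell^2)$ reads. Any $m\le M$ adaptive reads can be simulated exactly by $m$ dictionary queries, each returning a value or "absent".*

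*Proof.* Let $r=\ell+4$. Give each possible key $z$ a set $\mathcal N(z)$ consisting of one uniform cell from each of $r$ groups of $2^9M$ cells. For a set $Z$ of at most $2M$ keys, each choice repeats an earlier one with probability at most $2^{-8}$. Thus

$$\Pr\big(|\mathcal N(Z)|<\tfrac34r|Z|\big)\le2^{r|Z|}2^{-2r|Z|}.$$

By a union bound, we can fix these sets so that $|\mathcal N(Z)|\ge\frac34r|Z|$ for all such $Z$.

Fill the cells with uniform $\ell$-bit words, subject to the XOR over $\mathcal N(z)$ being the value of $z$ for each stored key. These equations are independent, since every nonempty set of them has a cell that occurs only once.

The simulator maintains the set $A$ of cells requested and a set $C$ of keys queried. While some nonempty $Z$ disjoint from $C$, with $|Z|\le M$, satisfies

$$|\mathcal N(Z)\setminus(A\cup\mathcal N(C))|\le r|Z|/2,$$

it adds $Z$ to $C$. Inductively, $\frac34r|C|\le|A|+\frac12r|C|$, so $|C|\le|A|\le M$.

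When no such $Z$ remains, every sum of equations that involves a key outside $C$ contains a cell outside $A$. The law of the cells in $A$ therefore depends only on the dictionary restricted to $C$, and the simulator can sample the next cell. □

#### 4.4.1. Construction

Constants may now depend on $t$. Partition $[n]$ into $t$ *blocks* $I_1,\dots,I_t$ of size $t$ and a set $P$ of size $4t^3$.

**The tree.** Each node has a state $v\in\mathbb Z_Q^n$. The state of the root is uniform. A node whose depth has parity $o$ has three outgoing edges, of *types* $\kappa=(c,o)$ with $c\in\{1,-1,0\}$. Edges with $c=0$ are *exits* and lead to leaves. The child's state is

$$v'=\sum_{j=1}^tH_{\kappa,j}(v_{I_j}),$$

where the $H_{\kappa,j}:\mathbb Z_Q^t\to\mathbb Z_Q^n$ are independent uniform functions. The *record* of the edge is $(v,v')\in\mathbb Z_Q^{2n}$.

Draw independent uniform signs $\chi(\sigma)$ for $\sigma\in\mathbb Z_Q^t$. An edge scores $c\chi(v_{I_1})$. Let $\mathrm{sc}(u)$ be the total score on the path to node $u$, and let $\mathrm{dp}(u)$ be its depth. Take a prime field $\mathbb F$ with $Q^{3t}\le|\mathbb F|\le2Q^{3t}$, draw uniform $\theta_1,\theta_2\in\mathbb F$, and set

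$$\Phi(u)=\theta_1\mathrm{sc}(u)+\theta_2\mathrm{dp}(u).$$

**Routes.** For each $(t+1)$-set $J\subset[2n]$ and each $p\in P\setminus J$, fix a *route*. This is a sequence $K_0,\dots,K_L$ of $(t+1)$-subsets of $[n]\cup J$ such that:

- $K_0=I_1\cup\{p\}$, $K_L=J$, and $|K_{i-1}\cup K_i|=t+2$;
- $p\in K_i$ for all $i<L$;
- $K_{i_j}=I_j\cup\{p\}$ at marked steps $0<i_1<\dots<i_t<L$.

Such a sequence is obtained by exchanging one coordinate at a time.

**Rules.** A *fact* $[\kappa,J,\sigma]$, with $|J|=t+2$, asserts that a record of type $\kappa$ equals $\sigma$ on $J$. Facts and auxiliary *tokens* are derived by four kinds of rules.

1. *Root.* Without premises, derive any fact with $J\subset[n]$ about a non-exit edge at the root.
2. *Shift.* For $J\subset[n]$ and $c\ne0$, from $[(c,o),J+n,\sigma]$ derive $[(c',1-o),J,\sigma]$. There is one such rule for each $c'$.
3. *Carry.* Fix $\kappa$, a coordinate $l\in(n,2n]$, a $(t+1)$-set $J\subset[l-1]$, and $p\in P\setminus J$. Each such choice has its own tokens $\langle i,\tau,z\rangle$, with $\tau\in\mathbb Z_Q^{K_i}$ and $z\in\mathbb Z_Q$. Tokens with $i=z=0$ need no premise. From $\langle i-1,\sigma_{K_{i-1}},z\rangle$ and $[\kappa,K_{i-1}\cup K_i,\sigma]$, derive $\langle i,\sigma_{K_i},z'\rangle$. Here $z'=z+H_{\kappa,j}(\sigma_{I_j})_{l-n}$ if $i=i_j$, and $z'=z$ otherwise.
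4. *Join.* From the final tokens for all $p\in P\setminus J$, with the same $\kappa,l,J,\tau,z$, derive $[\kappa,J\cup\{l\},(\tau,z)]$.

**Payloads.** The route to $(I_1\cup\{p\})+n$ with anchor $p$ is called *track $p$*. For each type, give each position $i$ of the track a *mask* $m_{\kappa,p,i}$, a uniform function from the window $K_i$ to $\mathbb F$. Masks are independent, with two exceptions.

- At non-leaf nodes of parity $o$, a single function of $v_{I_1\cup\{p\}}$ serves as the last mask of all incoming edges and the first mask of all outgoing edges.
- The last mask of an exit type depends only on the coordinates $I_1+n$.

Draw *shares* $s_{\kappa,j,p}(\sigma)\in\mathbb F$ uniformly, subject to

$$\sum_{p\in P}s_{\kappa,j,p}(\sigma)=\mathbb 1\{j=1\}\big(\theta_1c\chi(\sigma)+\theta_2\big). \tag{8}$$

For step $i$ of track $p$, a further rule with premise $[\kappa,K_{i-1}\cup K_i,\sigma]$ releases the *payload*

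$$m_{\kappa,p,i}(\sigma_{K_i})-m_{\kappa,p,i-1}(\sigma_{K_{i-1}})+\sum_j\mathbb 1\{i=i_j\}s_{\kappa,j,p}(\sigma_{I_j}).$$

Consider a leaf $u$ with state $v'$ and exit type $\kappa$. The sum of all payloads on its path telescopes to

$$\Sigma(u)=\Phi(u)+\Lambda_\kappa(v'_{I_1}), \tag{9}$$

where $\Lambda_\kappa$ is the sum of the last masks minus the sum of the masks at the root.

**The lock.** Fix a $(t+2)$-set $J_*\supset I_1+n$, and let $\Omega=\mathbb Z\cap[\sqrt k\log Q,\,3\sqrt k\log Q]$. An exit fact $[\kappa,J_*,\sigma]$, presented together with a number

$$y=\theta_1\omega+\theta_2(k+1)+\Lambda_\kappa(\sigma_{I_1+n}),\qquad\omega\in\Omega, \tag{10}$$

releases an independent uniform prize $z_*$.

**Storage.** Give every fact and token an independent password of $\lceil\log^2Q\rceil$ bits. The key of a rule consists of its name and the passwords of its premises. Its value is the conclusion with its password, or the payload. A lock key also contains $y$, and its value is $z_*$.

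The costly dictionary holds the lock and the shift rules into exit types, for a total of $O(Q^{t+2}\sqrt k\log Q)$ entries. The cheap dictionary holds the other $O(Q^{t+3})$ rules. Encode both by Lemma 3, and append the signs $\chi$ to the costly table. The size bounds follow.

#### 4.4.2. Proof of (a)

Walk for $k$ steps, each time choosing $c$ to be a fresh guess of $\chi(v_{I_1})$. Then exit. By induction on $l$, a constant number of rules yields all facts and payloads of each edge. Each rule costs polylogarithmically many reads.

The score is a sum of $k$ independent signs and has mean $2\sqrt k\log Q$. By Hoeffding's inequality, it lies in $\Omega$ with probability $1-o(1)$. In that case (9) opens the lock.

#### 4.4.3. Proof of (b)

By Lemma 3, we may replace reads of the encoded dictionaries by queries. Modify the game by answering "absent" to every query with an underived premise, and to every lock query.

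The view in this game is independent of the underived passwords and of $z_*$. A password is therefore guessed with probability $o(1)$. It remains to show that, with probability $1-o(1)$, no lock query on a derived fact satisfies (10).

We maintain a set of *open* edges. A *witness* of $[\kappa,J,\sigma]$ is an open edge of type $\kappa$ whose record equals $\sigma$ on $J$. A root rule opens the corresponding edge. A shift rule picks a witness of its premise and opens the edge of the new type below it.

The transcript contains the root state and the answers. Whenever an edge opens, we add its values $H_{\kappa,j}(v_{I_j})$ and all its payloads. As long as every derived fact has a witness, the rules reveal nothing further except passwords.

Two open edges of the same type are *partners* if their records agree on at least $t$ coordinates. Those coordinates are then *dirty* for both edges, and coordinates that are not dirty are *clean*. The open set is *sparse* if, for each edge, the sizes of its agreement sets with its partners sum to less than $t^2$. Sparsity implies the following.

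- At most $t$ edges of one type share a window of $t$ coordinates.
- Each edge has fewer than $t^2$ dirty coordinates, and so has a block that no other edge of its type shares.
- Any window of at least $t$ coordinates that contains a clean coordinate identifies the edge within its type.

We stop the game if sparsity fails. At the end, we also open the edge with $c=1$ below each non-leaf node reached so far, without revealing anything new. Altogether there are at most $Q^{t-1}$ nodes and at most $\sqrt k$ exits.

**Step 1: every derived fact has a witness.** We use induction. Only the join rule needs checking. For each $p\in P\setminus J$, trace a derivation of the final token, and take a witness of the last fact used. These witnesses agree on $J$, so there are at most $t$ distinct ones.

Hence one edge $e$ serves at least $t^2$ values of $p$, and one of those is clean for $e$. On that route, witnesses of consecutive facts agree on a set $K_i$ containing $p$. Going backwards, all of them equal $e$. So $z$ is the true coordinate $l$ of its record, and $e$ witnesses the conclusion.

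**Step 2: sparsity holds with probability $1-O(1/Q)$.** If a newly opened edge has a block not yet seen in its type, its child state is uniform given the past. Otherwise sparsity fails whatever the child is. We may thus bound the failure probability as if every new state were uniform.

Number the nodes in order of appearance. Fix a type, distinct parent numbers for $j+1$ edges $e_0,\dots,e_j$, and coordinate sets $D_1,\dots,D_j$. If all these edges open, their $2(j+1)$ endpoints are distinct, because parents and children have different parities. The role of each endpoint is known before its state is drawn.

Thus, with probability at most $Q^{-\sum_i|D_i|}$, all these edges open and each $e_i$ agrees with $e_0$ on $D_i$. A failure of sparsity yields such a pattern with $j\le t$, $|D_i|\ge t$ and $\sum_i|D_i|\ge t^2$. Since $|D_i|-(t-1)\ge|D_i|/t$, a union bound over parent numbers gives

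$$Q^{(t-1)(j+1)-\sum_i|D_i|}\le Q^{\,t-1-\sum_i|D_i|/t}\le1/Q.$$

There are only constantly many choices of the type and the sets.

Also, two leaves agree on $I_1$ with probability at most $k/Q^t\le1/Q$. Call the outcome *good* if it is sparse and no two leaves agree on $I_1$.

**Step 3: payloads hide the scores.** Fix $H$, the root, the passwords, the algorithm's randomness, and a good transcript. For any $(\theta,\chi)$, we construct a translation of the masks and shares. It will take the constraints (8) for $\theta=0$ to those for $(\theta,\chi)$, and leave every revealed payload unchanged.

Assign each reached node $u$ a track $p(u)$ that is clean for all its open incident edges. Give the same track to non-leaf nodes with the same parity and the same $v_{I_1}$. Because of the edges opened at the end, each such group has at most $t$ nodes. It thus excludes fewer than $4t^3$ tracks, so a choice exists.

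Translate the shares in two stages.

1. For each $\kappa$ and $\sigma$, add the right side of (8) to one share $s_{\kappa,1,p}(\sigma)$. Use the track of the corresponding group of parents, or any track if there is no such group.
2. For each revealed edge $u\to u'$, choose an unshared block $I_j$. At that block's value, subtract $\Phi(u')$ from the share of track $p(u)$ and add it to the share of track $p(u')$. No other edge sees this change.

Along such an edge, define a running total on each track. It starts at $\Phi(u)$ on $p(u)$ and at zero elsewhere, and it accumulates the changes in the shares. It ends at $\Phi(u')$ on $p(u')$ and at zero elsewhere. Subtract these running totals from the corresponding masks. This restores every payload of the edge.

These changes to the masks are consistent across edges:

- An interior mask changes only on a clean track, where its entry belongs to that edge alone.
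- All edges at a non-leaf node $u$ prescribe the same change, $-\Phi(u)$ on track $p(u)$. No other node uses that entry, because $p(u)$ is clean for the edge with $c=1$ below $u$.
- Distinct leaves use distinct entries.

Translations preserve the uniform measure. So the probability of the revealed payloads does not depend on $(\theta,\chi)$. Given a good transcript, $\theta$ and the unread signs therefore remain independent and uniform.

**Step 4: the lock stays closed.** On a reached path, each sign occurs at most $2t$ times. On a path to a leaf of depth $k+1$, the signs that were read contribute at most $2t\sqrt k$ to the score. The other signs have coefficients whose squares sum to at most $2tk$.

By Hoeffding's inequality, the score lies in $\Omega$ with probability at most $\exp(-\log^2Q/(16t))$. So with probability $1-o(1)$, no reached leaf has both depth $k+1$ and a score in $\Omega$.

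A lock query on a derived fact has a witness, which ends at some leaf $u$. By (9) and (10), the query is valid only if, for some $\omega\in\Omega$,

$$y-\Sigma(u)=\theta_1(\omega-\mathrm{sc}(u))+\theta_2(k+1-\mathrm{dp}(u)).$$

The left side is determined by the transcript, and the right side is a nonzero linear form in $\theta$. Each such equation thus holds with probability $1/|\mathbb F|$. A union bound over the $\sqrt k$ queries and over $\Omega$ finishes the proof. □

### 4.5. Proof of Theorem 3

**(i)** We may assume $\alpha\le1/2$. Take a Gaussian learner with regret at most $N\delta$ over $N$ rounds, where $\delta=CN^{-\alpha}$, and let it recommend a random played arm. For large $N$ we have $21\delta<a$.

Replace Step 2 of LCS by phases $h=1,\frac12,\dots,a$, starting with all of $\mathcal X_0$ active. In phase $h$, estimate $\mu$ within $h$ on the active arms, using an $(h/2)$-net of them. Then deactivate each arm whose estimate is more than $3h^2/a$ below the best one.

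Let $h(x)$ be the last phase that $x$ enters, and let $\widehat\mu(x)$ be its estimate in that phase. Since $h\le h^2/a$, the best arm of $\mathcal X_0$ always survives. A deactivated arm has gap at least $h^2/a$, and a survivor has gap at most $6h^2/a$. Hence

$$h(x)^2\le a^2+a\Delta(x),\qquad\Delta(x)\le24h(x)^2/a. \tag{11}$$

Restrict $\Theta$ to functions satisfying (11). By Markov's inequality and the rounding argument of Section 4.2, with probability at least $0.85$ the rounded Gaussian learner both outputs an arm of $G$ and has total gap at most $21N\delta$. It then has $\sum_ih(x_i)^2\le22Na^2=b$. Aborting it before it exceeds $b$, we can apply Lemma 1.

By (11), the phases incur regret $\sum_h\widetilde O(h^{2-D}/a)=\widetilde O(aN^\rho)$. Since $q\ge2$, each coin incurs regret $\widetilde O(a^{1-q}B^{1/(2\epsilon)})$, again totaling $\widetilde O(aN^\rho)$. Before Step 5, discard all candidates with $h(x)>a$, none of which lies in $G$. Step 5 then obeys the same bound.

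Playing the recommended arm in the remaining rounds gives

$$R_\epsilon(T)=\widetilde O\big(N^{\rho(1-1/D)}+TN^{-\alpha}\big).$$

Since $\alpha/\rho>1/D$, taking $N^\rho\approx T^{1-\zeta}$ with a small $\zeta>0$ proves (i).

**(ii)** Use the class of Section 4.3 with $\alpha=\alpha_*$. Then $R_\epsilon(T)\ge TS_\epsilon(T)=\Omega(T^{1-1/D-\eta})$. All gaps are at most $2a=O(N^{-\alpha_*+O(1/t)})$. If the Gaussian learner of that section commits to its recommendation, its regret is

$$O\big(\log^6T+a\min\{T,N\log^2T\}\big)=O(T^{1-\alpha_*+\eta})$$

for large $t$. □

## 5. Conclusion and Future Work

We have determined the worst-case effect of heavy tails on the simple regret of structured Lipschitz bandits. The effect depends on the dimension and disappears at exactly $2+d/2$ moments. For cumulative regret with $\epsilon\le1$, we found the threshold beyond which structure always helps, but the optimal exponent beyond that threshold remains open.

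Our reduction is not computationally efficient, and our hard classes are specially constructed. Two questions therefore remain: whether the reduction can be made efficient, and which natural conditions on a class make two moments enough.
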